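# The Price of Symmetry for Usable Information on Bit Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive $\mathcal V$-information gives up the symmetry of Shannon information, and with it the chain rule. In return, it can be estimated from samples. We determine how much symmetry must be given up when $X$ has $n$ bits and $Y$ has $m\le n$ bits. We measure asymmetry by the largest gap, over all distributions, between the information from $X$ to $Y$ and the information from $Y$ to $X$. Consider families that contain the uniform predictor and, in the forward direction, shallow decision trees. The least asymmetry compatible with estimation from $N$ samples, to within a small constant fraction of $m$, is
$$\Theta\!\left(\frac{m\log(2n/m)}{\log N}\right)\qquad\text{for } n^{C}\le N\le 2^{cm},$$
where $c$ and $C$ are absolute constants. The lower bound holds for every estimator and uses no computational assumption. The upper bound comes from a construction that enlarges any finite pair of families with positive predictions, although it need not be computationally efficient. In particular, for two $n$-bit strings and a large enough polynomial sample size, the best achievable asymmetry is $\Theta(n/\log n)$.

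## 1 Introduction

Much of the usefulness of information theory comes from one identity: the cost of describing a pair does not depend on which member is described first. For an observer with a restricted set of models, the identity can fail. Consider an observer who can sample a message and apply a hash function to it. She has a good model of the message followed by its hash, but she may have no good model of the hash followed by the message.

Xu et al. (2020) formalized such observers through predictive $\mathcal V$-information, and proved that it has PAC guarantees when the family $\mathcal V$ has small Rademacher complexity. They explained its asymmetry through one-way functions. They also listed the missing chain rule as a limitation, and asked for special families in which more of Shannon's algebra survives. If asymmetry were only a computational matter, an observer with unlimited time could hope to keep the PAC guarantee and recover the chain rule, at least approximately.

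We show that there is also a statistical obstruction, and we find its order of magnitude. Let $X$ and $Y$ be $n$-bit strings. Suppose that the forward family contains bitwise logistic regression and that the backward family contains the uniform predictor. If the two directions agree to within $\Delta$ bits on every distribution, then estimating the information to within $n/24$ bits takes $2^{\Omega(n/(1+\Delta))}$ samples. The reason is that Bayes' rule combines two models into a model as complex as both together. A nearly symmetric family must allow this doubling to be repeated about $n/\Delta$ times.

Conversely, averaging over many scales of complexity produces families that meet this bound. For strings of unequal length and families containing shallow decision trees, the optimal trade-off has a further factor $\log(2n/m)$. As a result, polynomially many samples permit asymmetry $o(m)$ when $Y$ is very short or almost as long as $X$, but not at intermediate lengths such as $m=\sqrt n$.

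## 2 Definitions and Notations

Throughout, $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{0,1\}^m$ with $1\le m\le n$ and $n\ge2$. Logarithms are in base two. We write $H$ for Shannon entropy and $u$ for the uniform distribution on either space.

A *predictor* of $Y$ from $X$ assigns a distribution $f[x]$ on $\mathcal Y$ to each $x\in\mathcal X\cup\{\varnothing\}$. It is *constant* if all these distributions coincide.

**Definition 1** (Predictive $\mathcal V$-information; Xu et al., 2020). A set $\mathcal V$ of predictors is a *predictive family* if it satisfies *optional ignorance*: for every value taken by a member of $\mathcal V$, the constant predictor with that value is in $\mathcal V$. Define
$$H_{\mathcal V}(Y)=\inf_{f\in\mathcal V}\mathbb E[-\log f[\varnothing](Y)],\qquad H_{\mathcal V}(Y|X)=\inf_{f\in\mathcal V}\mathbb E[-\log f[X](Y)],$$
and $I_{\mathcal V}(X\to Y)=H_{\mathcal V}(Y)-H_{\mathcal V}(Y|X)$.

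A *pair* $(\mathcal V,\mathcal W)$ consists of a predictive family $\mathcal V$ for $Y$ given $X$ and a predictive family $\mathcal W$ for $X$ given $Y$, **each containing the constant uniform predictor**. The two entropies of $Y$ then lie in $[0,m]$, and the two entropies of $X$ lie in $[0,n]$.

**Definition 2** (Asymmetry). With the supremum over all joint distributions of $(X,Y)$,
$$\Delta(\mathcal V,\mathcal W)=\sup\big|I_{\mathcal V}(X\to Y)-I_{\mathcal W}(Y\to X)\big|.$$

The expression inside the absolute value equals
$$\big[H_{\mathcal V}(Y)+H_{\mathcal W}(X|Y)\big]-\big[H_{\mathcal W}(X)+H_{\mathcal V}(Y|X)\big].\tag{1}$$
Hence $\Delta/2$ is the smallest error with which any definition of joint entropy can satisfy the chain rule in both orders.

A lower bound on $\Delta$ needs some assumption of expressiveness. For example, let $m=n$ and allow exactly the product predictors that predict the $i$-th bit of one string from the $i$-th bit of the other. Both directions then give $\sum_iI(X_i;Y_i)$, which is easy to estimate.

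**Definition 3** (Realized maps). The family $\mathcal V$ *realizes* a map $\tau:\mathcal X\to\mathcal Y$ if some $f\in\mathcal V$ has $f[x](\tau(x))\ge1/2$ for all $x\in\mathcal X$.

- A *gate map* is one in which each output bit is a constant or the AND of two literals, not necessarily distinct.
- A *tree map* is one in which each output bit is computed by a decision tree of depth at most $1+\log(2n/m)$.

Every gate map is a tree map. A separate logistic regression for each output bit, with weights of size $O(\log 2m)$, realizes all gate maps. A network with one hidden layer of $4n$ ReLU units, one per leaf, realizes all tree maps.

**Definition 4** (Bounded pair). A pair is *$(\ell,B)$-bounded* if $|\mathcal V|+|\mathcal W|\le2^\ell$ and every predicted probability is at least $2^{-B}$.

For such a pair, Hoeffding's inequality and a union bound show that
$$N=O(B^2\ell/\eta^2)\tag{2}$$
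samples bring all four empirical entropies within $\eta$ of their true values, with probability at least $3/4$. This is the finite case of the PAC guarantee of Xu et al. (2020).

## 3 A Lower Bound on Asymmetry

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $(\mathcal V,\mathcal W)$ be a pair and let $2\le N\le2^{cm}$. Suppose that some estimator, given $N$ independent samples from any distribution, is within $m/24$ of $I_{\mathcal V}(X\to Y)$ with probability at least $3/4$.

1. If $\mathcal V$ realizes all gate maps, then $\displaystyle\Delta(\mathcal V,\mathcal W)\ge\frac{c\,m}{\log N}$.
2. If $\mathcal V$ realizes all tree maps, then $\displaystyle\Delta(\mathcal V,\mathcal W)\ge c\,m\min\Big\{1,\frac{\log(2n/m)}{\log N}\Big\}$.

The families may be infinite or uncomputable, and $\mathcal W$ may be designed specifically to match $\mathcal V$. Neither family needs to be closed under composition, products or mixtures.

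The proof follows the $\mathcal V$-entropy $h(s)$ of the uniform distribution on $s$ random strings. By the birthday argument, the estimator cannot distinguish $s\approx N^2$ random strings from a uniform source, so $h(s)$ must be of order $m$ at that scale. On the other hand, approximate symmetry allows us to store independent lists of strings in different parts of $X$ and to read out their union through $Y$. This multiplies $s$ by about $2n/m$, while $h(s)-\log s$ grows by only $O(1+\Delta)$.

## 4 Nearly Symmetric Families with PAC Guarantees

One could try to restore symmetry by adding all Bayes reversals of the models in a pair. The new models then need reversals of their own, and stopping after finitely many rounds leaves the last round unmatched. The next theorem spreads this error over many scales of complexity.

**Theorem 2.** Let $(\mathcal V_0,\mathcal W_0)$ be an $(\ell,B)$-bounded pair and let $K\ge2$. There is an $(\ell',B+1)$-bounded pair with $\mathcal V\supseteq\mathcal V_0$ and $\mathcal W\supseteq\mathcal W_0$ such that
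$$\ell'=O\big((Kn/m)^2(\ell+n)\big),\qquad \Delta(\mathcal V,\mathcal W)\le4+\frac{3m\log(2n/m)}{\log K}.$$

The additive constant makes this bound uninformative for binary labels. For short labels, a different construction gives arbitrarily small asymmetry.

**Theorem 3.** Let $(\mathcal V_0,\mathcal W_0)$ be an $(\ell,B)$-bounded pair and let $0<\varepsilon\le1/2$. There is an $(\ell',B')$-bounded pair with $\mathcal V\supseteq\mathcal V_0$, $\mathcal W\supseteq\mathcal W_0$ and $\Delta(\mathcal V,\mathcal W)\le\varepsilon$. Here $\ell'$ and $B'$ are at most a fixed polynomial in $2^m$, $n$, $\ell$, $B$ and $1/\varepsilon$.

The difficulty is to keep the models of $X$ small while allowing an unlimited number of Bayesian updates. We maintain a mixture of an old model and a young one, and move a little weight to the young model at each update. After about $n/\varepsilon$ updates, the old model is negligible at every point and can be discarded.

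## 5 The Optimal Trade-off

Let $\Delta^*(n,m,N)$ be the infimum of $\Delta(\mathcal V,\mathcal W)$ over the pairs with two properties:

- $\mathcal V$ realizes all tree maps.
- Some $N$-sample estimator finds all four entropies to within $m/48$, with probability at least $3/4$, for every distribution.

**Corollary 4.** There are absolute constants $c,C>0$ such that
$$\Delta^*(n,m,N)=\Theta\!\left(\frac{m\log(2n/m)}{\log N}\right)\quad\text{if } n^C\le N\le2^{cm},$$
and $\Delta^*(n,m,N)\le N^{-c}$ if $N\ge(2^mn)^C$.

Take $N=n^k$ for a fixed, sufficiently large $k$. As $n\to\infty$, the corollary gives the following rates.

| Length of $Y$ | Least asymmetry |
|---|---|
| $m=O(\log n)$ | at most $n^{-\Omega(1)}$ |
| $\omega(\log n)\le m\le n^{1-\Omega(1)}$ | $\Theta(m)$ |
| $m=n/\log n$ | $\Theta(m\log\log n/\log n)$ |
| $m=\Theta(n)$ | $\Theta(m/\log n)$ |

In the second row, every polynomial sample size leaves an asymmetry that is a constant fraction of the whole range of $I_{\mathcal V}(X\to Y)$.

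## 6 Related work

**Usable information.** The framework of Xu et al. (2020) has been developed for representation learning (Dubois et al., 2020) and for probing (Hewitt et al., 2021). Pimentel & Cotterell (2021) show that a related Bayesian notion of information is symmetric exactly when the agent's beliefs obey Bayes' rule. Papadopoulos et al. (2024) observe a gap between forward and backward language models, and relate it to sparsity and computational hardness. We know of no earlier bound that relates the asymmetry of an arbitrary predictive family to the sample complexity of estimation.

**Symmetry under resource bounds.** Kolmogorov complexity obeys the chain rule up to logarithmic terms (Zvonkin & Levin, 1970). Its time-bounded versions are closely tied to one-way functions (Longpré & Watanabe, 1995; Hirahara et al., 2023). Leakage chain rules for pseudoentropy (Dziembowski & Pietrzak, 2008) lose a factor exponential in the leakage length, and Pietrzak & Skórski (2016) prove black-box lower bounds on such losses. The resource-bounded chain rules allow different resources on the two sides of an inequality. Here one fixed pair must serve both inequalities and all distributions, and computation is free. Theorem 2 telescopes over a hierarchy of resource bounds, an idea used by Hirahara (2021) for time-bounded Kolmogorov complexity. We average over the hierarchy, so that the resulting family does not depend on the distribution.

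**Estimation and prediction.** The last step of Theorem 1 is the birthday argument that McAllester & Stratos (2020) used for Shannon information. Our contribution is to show that approximate symmetry, together with simple gates, is enough to bring that argument into play. Theorem 3 uses the symmetry of odds-ratio models with unrestricted marginals (see Chen, 2007). Its restart from the uniform distribution resembles the fixed-share update of Herbster & Warmuth (1998).

## 7 Conclusion

For predictive families on bit strings that realize simple maps, the failure of the chain rule is a necessary cost of sample-efficient estimation. For families that realize shallow decision trees, we determined this cost up to constant factors, for sample sizes ranging from polynomial in $n$ to exponential in $m$.

## A Proofs

### A.1 Proof of Theorem 1

Write $\Delta=\Delta(\mathcal V,\mathcal W)$ and $\gamma=\Delta+1$. For a law $P$ of $X$, put $F(P)=H_{\mathcal W}(X)$. For a law $Q$ of $Y$, put $G(Q)=H_{\mathcal V}(Y)$. Both are at least the Shannon entropy of their argument. We write $\tau P$ for the law of $\tau(X)$ when $X\sim P$.

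We use three lemmas. Symmetry enters only through the first.

**Lemma 5.** Suppose that $\mathcal V$ realizes $\tau$, and let $P$ be a law on $\mathcal X$.

1. (Revealing.) $F(P)\ge G(\tau P)+\mathbb E_{y\sim\tau P}\,F\big(P(\cdot\mid\tau=y)\big)-\gamma$.
2. (Resampling.) If $P'$ is a random law with $\mathbb EP'=P$, then
$$\mathbb EF(P')\le F(P)+\mathbb EG(\tau P')-H(\tau P)+2\gamma.$$

*Proof.* Let $R(P)=H_{\mathcal W}(X|Y)$ for $X\sim P$ and $Y=\tau(X)$. For this joint law, $0\le H_{\mathcal V}(Y|X)\le1$. By (1),
$$|F(P)-G(\tau P)-R(P)|\le\gamma.\tag{3}$$
By optional ignorance, each value $g[y]$ of a predictor $g\in\mathcal W$ is available without side information. Hence $R(P)\ge\mathbb E_yF(P(\cdot\mid\tau=y))$, which gives the first claim.

The function $R$ is an infimum of linear functions of $P$, so $\mathbb ER(P')\le R(P)$. Applying (3) to $P'$ and then to $P$ gives
$$\mathbb EF(P')\le\mathbb EG(\tau P')+R(P)+\gamma\le\mathbb EG(\tau P')+F(P)-G(\tau P)+2\gamma.$$
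The second claim follows from $G(\tau P)\ge H(\tau P)$. ∎

The hypothesis $2\le N\le2^{cm}$ forces $m\ge1/c$, so we may assume $m\ge6$. Put $b=\lfloor m/6\rfloor$. We regard strings shorter than $m$ as elements of $\mathcal Y$ by padding them with zeros.

A *random list* $S$ of length $s$ consists of $s$ independent uniform elements of $\{0,1\}^b$. Let $Q_S$ be the law of a uniformly chosen entry, and define
$$h(s)=\mathbb E_S\,G(Q_S).$$
Since $\mathcal V$ realizes the constant maps, optional ignorance gives $h(1)\le1$.

**Lemma 6.** If $\mathcal V$ realizes all gate maps, then $h(2s)\le h(s)+1+12\gamma$.

*Proof.* Write $X=(U,T,Z)$, where $U$ has $b$ bits, $T$ is one bit, and $Z$ has $z=n-b-1$ bits. In every law below, $Z$ is uniform and independent of $(U,T)$, so $F\ge z$. Also $F(u)\le n$.

We use three gate maps. The map $\beta$ outputs $U$. For $t\in\{0,1\}$, the map $\tau_t$ outputs $(U,1)$ if $T=t$ and the zero string otherwise. Put
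$$h'(s)=\mathbb E_S\,G\big(\tfrac12\delta_0+\tfrac12\,Q_S\otimes\delta_1\big),$$
where $\delta_0$ is the point mass at the zero string and $Q_S\otimes\delta_1$ is the law of $(U,1)$ for $U\sim Q_S$.

First let $P_S$ be the law in which $T$ is uniform and $U\sim Q_S$ independently. Resampling from $u$ with $\beta$ gives
$$\mathbb EF(P_S)\le n+h(s)-b+2\gamma=z+1+h(s)+2\gamma.$$
For a lower bound, reveal $\tau_1$, and on the outcome $T=0$ also reveal $\beta$. This gives
$$\mathbb EF(P_S)\ge h'(s)+\tfrac12z+\tfrac12\big(h(s)+z-\gamma\big)-\gamma.$$
Comparing the two bounds,
$$2h'(s)\le h(s)+2+7\gamma.\tag{4}$$

Next take independent random lists $S_0,S_1$ of length $s$. Let $P_{S_0,S_1}$ be the law in which $T$ is uniform and $U\sim Q_{S_t}$ given $T=t$. We obtain it from $u$ by two resampling steps. The first replaces the law of $U$ given $T=1$ and uses $\tau_1$. The second replaces the law of $U$ given $T=0$ and uses $\tau_0$. Before each step, the output of the map used has Shannon entropy $1+b/2$. Therefore
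$$\mathbb EF(P_{S_0,S_1})\le n+2\big(h'(s)-1-b/2+2\gamma\big)=z-1+2h'(s)+4\gamma.$$
Under this law, $U$ is a uniform entry of the concatenated list. Revealing $\beta$ thus gives $\mathbb EF(P_{S_0,S_1})\ge h(2s)+z-\gamma$. Hence $h(2s)\le2h'(s)-1+5\gamma$, and (4) completes the proof. ∎

**Lemma 7.** Suppose that $\mathcal V$ realizes all tree maps. For every integer $d$ with $1\le d\le\min\{b,\log(2n/m)\}$,
$$h(2^ds)\le h(s)+d+7\gamma.$$

*Proof.* Let $k=2^d$. Divide $X$ into $2k$ blocks of $b$ bits, selectors $T_1,\dots,T_k$ of $d$ bits each, and $z$ remaining bits. There is enough room, because $2kb+kd\le3kb\le n$. The remaining bits stay uniform and independent throughout, so $F\ge z$ for every law below.

Take independent random lists $S_1,\dots,S_{2k}$ of length $s$. Let $P$ be the product law in which block $i$ has law $Q_{S_i}$ and all other bits are uniform. Starting from $u$, resample one block at a time, using the map that outputs that block. This gives
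$$\mathbb EF(P)\le n+2k\big(h(s)-b+2\gamma\big)=z+kd+2k\,h(s)+4k\gamma.\tag{5}$$

We now bound $\mathbb EF(P)$ from below by opening blocks in $k$ rounds. Before round $i$, the current conditional law is $P$ with $T_1,\dots,T_{i-1}$ and $i-1$ opened blocks fixed. Let $\tau$ be the map that uses $T_i$ to select one of the first $k$ unopened blocks and outputs that block. Each output bit is a decision tree of depth $d+1$, so $\tau$ is a tree map. Reveal $\tau$. Then, in each resulting conditional law, reveal $T_i$. The two steps fix $T_i$ and one more block, and leave the other factors of the product unchanged.

Under the law at the start of the round, $\tau(X)$ is a uniform entry of the concatenation of $k$ lists. Which lists these are depends only on $T_1,\dots,T_{i-1}$, and these selectors are independent of the lists. So the term $G$ in the first revealing step has expectation $h(ks)$. The term $G$ in the second step is nonnegative. Each round therefore contributes at least $h(ks)-2\gamma$.

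After the $k$ rounds, reveal the $k$ unopened blocks one at a time. By the same independence, each contributes $h(s)-\gamma$ in expectation. Thus
$$\mathbb EF(P)\ge k\big(h(ks)-2\gamma\big)+k\big(h(s)-\gamma\big)+z.$$
Compare this with (5) and divide by $k$. ∎

*Proof of Theorem 1.* We first show that
$$h(s)\ge m/32-1\qquad\text{whenever } s\ge4N^2.\tag{6}$$
For a law $Q$ on $\{0,1\}^b$, let $X$ and $Y$ both be the same draw from $Q$, padded with zeros. Write $J(Q)$ for the resulting value of $I_{\mathcal V}(X\to Y)$. Copying is a gate map, so $G(Q)-1\le J(Q)\le G(Q)$. For uniform $Q$ this gives $J(Q)\ge b-1$. In that case the estimator's output $\hat J$ is at least $b-1-m/24$ with probability at least $3/4$.

Now draw a random list $S$ of length $s$, and take $N$ samples from $Q_S$. No position of the list is sampled twice, except with probability at most $N^2/(2s)\le1/8$. Given that the positions are distinct, the samples are independent and uniform after averaging over $S$. Hence $\hat J\ge b-1-m/24$ with probability at least $5/8$.

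By the accuracy assumption, we also have $\hat J\le J(Q_S)+m/24$ with probability at least $3/4$. Both events hold with probability at least $3/8$, and then
$$G(Q_S)\ge J(Q_S)\ge b-1-m/12\ge m/12-2.$$
Since $G\ge0$, this proves (6).

Let $\Lambda=\lceil\log(4N^2)\rceil$, so that $\Lambda\le5\log N\le5cm$. For small $c$ we have $\Lambda\le b$. Take $d=1$ for part 1, and $d=\min\{\Lambda,\lfloor\log(2n/m)\rfloor\}$ for part 2. Put $j=\lceil\Lambda/d\rceil\le2\Lambda/d$. Apply Lemma 6 or Lemma 7, respectively, $j$ times starting from $s=1$. With (6), this gives
$$m/32-1\le h(2^{dj})\le1+j(d+12+12\Delta)\le1+26\Lambda+24\Lambda\Delta/d.$$
For small $c$ we have $2+26\Lambda\le m/64$, and therefore $\Delta\ge md/(1536\Lambda)$. Both parts follow from $\Lambda\le5\log N$ and $\lfloor\log(2n/m)\rfloor\ge\frac12\log(2n/m)$. ∎

### A.2 Proof of Theorem 2

For a distribution $p$, define its *smoothing* as $(p+u)/2$. The smoothing is at least $p/2$ and at least $u/2$.

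**A hierarchy of families.** Obtain $\mathcal V_1,\mathcal W_1$ from $\mathcal V_0,\mathcal W_0$ by smoothing every prediction. For $k\ge2$, start from $\mathcal V_{k-1},\mathcal W_{k-1}$. For all $i,j\ge1$ with $i+j=k$, all $g\in\mathcal W_i$ and all $f\in\mathcal V_j$, consider the two joint laws
$$g[\varnothing](x)\,f[x](y)\qquad\text{and}\qquad f[\varnothing](y)\,g[y](x).$$
For each such law $q$, add two predictors:

- to $\mathcal V_k$, the smoothing of the predictor $x\mapsto q(\cdot\mid x)$, $\varnothing\mapsto q_Y$;
- to $\mathcal W_k$, the smoothing of the predictor $y\mapsto q(\cdot\mid y)$, $\varnothing\mapsto q_X$.

Finally add the constant predictors required by optional ignorance. The families are nested, and all their predictions are at least $u/2$.

Let $t_k=|\mathcal V_k|+|\mathcal W_k|$. Each choice of $(f,g)$ adds at most $4(2^n+2)\le2^{n+3}$ predictors, so $t_k\le2^{n+4}\sum_{i+j=k}t_it_j$. Comparison with the Catalan recurrence gives
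$$t_k\le4^{k-1}\,2^{(n+4)(k-1)}\,t_1^k\le2^{k(\ell+n+6)}.\tag{7}$$

Fix a distribution of $(X,Y)$. For real $t\ge1$, put
$$a(t)=H_{\mathcal W_{\lfloor t\rfloor}}(X),\quad a'(t)=H_{\mathcal W_{\lfloor t\rfloor}}(X|Y),\quad v(t)=H_{\mathcal V_{\lfloor t\rfloor}}(Y),\quad v'(t)=H_{\mathcal V_{\lfloor t\rfloor}}(Y|X).$$
These functions are nonincreasing. Factoring a joint law in the opposite order and smoothing both factors costs at most two bits. Since $\lfloor t\rfloor+\lfloor r\rfloor\le\lfloor t+r\rfloor$, for all $t,r\ge1$ we obtain
$$v(t+r)+a'(t+r)\le a(t)+v'(r)+2,\qquad a(t+r)+v'(t+r)\le a'(t)+v(r)+2.\tag{8}$$

**Averaging over scales.** Let $\xi$ be uniform on $[0,1]$. For nonincreasing $\phi:[1,\infty)\to[0,M]$ and $t_0,\lambda\ge1$,
$$\mathbb E\big[\phi(t_0K^\xi)-\phi(\lambda t_0K^\xi)\big]\le M\,\frac{\log\lambda}{\log K}.\tag{9}$$
Indeed, with $\psi(s)=\phi(t_0K^s)$ and $\theta=\log\lambda/\log K$, the left side equals $\int_0^\theta\psi-\int_1^{1+\theta}\psi$.

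Put $\delta=m/n$ and $T=K^\xi/\delta$. Write $\bar a=\mathbb Ea(T)$, and define $\bar a',\bar v,\bar v'$ likewise. Apply (8) with $t=T$ and $r=\delta T$, and take expectations. By (9), replacing every argument by $T$ in either inequality costs at most
$$\frac{n\log(1+\delta)+m\log(1+\delta)+m\log(1/\delta)}{\log K}\le\frac{3m\log(2n/m)}{\log K}.$$
Here we used $n\log(1+\delta)\le m\log e$ and $(1+\delta)/\delta\le2n/m$. Consequently,
$$\big|(\bar v+\bar a')-(\bar a+\bar v')\big|\le2+\frac{3m\log(2n/m)}{\log K}.\tag{10}$$

**Realizing the averages.** Let $w_k=\Pr(\lfloor T\rfloor=k)$, which vanishes for $k>Kn/m$. These weights do not depend on the distribution. For every selection of predictors $f_k\in\mathcal V_k$, $1\le k\le Kn/m$, and every $x\in\mathcal X\cup\{\varnothing\}$, define
$$\Gamma[x](y)=\prod_kf_k[x](y)^{w_k},\qquad f[x]=\Gamma[x]+\Big(1-\sum_y\Gamma[x](y)\Big)u.$$
The total mass of $\Gamma[x]$ is at most one, by the inequality of arithmetic and geometric means. Also $\Gamma[x]\ge u/2$, so the missing mass is at most $1/2$. Thus $f[x]$ is a probability distribution, and
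$$\Gamma[x]\le f[x]\le2\Gamma[x].$$

Let $\mathcal V$ consist of all these predictors $f$ together with $\mathcal V_0$. Optional ignorance holds, because replacing each $f_k$ by the constant predictor with value $f_k[x]$ produces the constant predictor with value $f[x]$.

The $f_k$ are selected independently of one another. So the infimum of $\mathbb E[-\log\Gamma[\varnothing](Y)]$ is $\bar v$, and the infimum of $\mathbb E[-\log\Gamma[X](Y)]$ is $\bar v'$. The members of $\mathcal V_0$ have losses at least $v(1)-1\ge\bar v-1$ and $v'(1)-1\ge\bar v'-1$, respectively. Hence
$$H_{\mathcal V}(Y)\in[\bar v-1,\bar v],\qquad H_{\mathcal V}(Y|X)\in[\bar v'-1,\bar v'].$$
Construct $\mathcal W$ in the same way. Then (1) and (10) give the claimed bound on $\Delta$.

By (7), there are at most $2^{(Kn/m)^2(\ell+n+6)}$ selections for each family, which gives the bound on $\ell'$. All new probabilities are at least $2^{-n-1}$. Finally $B\ge n$, since $\mathcal W_0$ contains the uniform predictor. ∎

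### A.3 Proof of Theorem 3

We first construct an infinite pair $(\mathcal V^*,\mathcal W^*)$ with asymmetry at most $4\varepsilon$, and then discretize it.

Let $\mathcal K$ consist of the functions $\kappa(x,y)=f[x](y)$ for $f\in\mathcal V_0$ and $\kappa(x,y)=g[y](x)$ for $g\in\mathcal W_0$. It contains a constant function. For $\kappa\in\mathcal K$ and any distribution $\nu$ on $\mathcal Y$, put
$$D_{\kappa,\nu}(x)=\sum_y\nu(y)\kappa(x,y)\in[2^{-B},1].$$
A *tilt* is a ratio $D_{\kappa,\nu}/D_{\kappa',\nu'}$. Let $\Pi_j$ be the set of positive multiples of products of at most $j$ tilts. In particular, $\Pi_0$ consists of the positive constants.

Put $L=\lceil(n+2\log(1/\varepsilon))/\varepsilon\rceil\ge2$. For $0\le j\le L$, let $\mathcal M_j$ be the set of distributions on $\mathcal X$ of the form
$$\mu=p+p',\qquad p\in\Pi_{L+j},\quad p'\in\Pi_j,\quad p\le\varepsilon^{-1}2^{\,n-\varepsilon j}\,p'\ \text{ pointwise}.$$
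Let $\mathcal M=\bigcup_j\mathcal M_j$. Every distribution $\mu\in\Pi_L$ belongs to $\mathcal M$, by taking $p$ to be a small multiple of $\mu$. Call a distribution *ready* if multiplying it by any tilt and normalizing gives a member of $\mathcal M$.

**Lemma 8.** For every $\mu\in\mathcal M$ there is a ready distribution $\mu^+\ge2^{-4\varepsilon}\mu$.

*Proof.* Suppose first that $\mu=p+p'\in\mathcal M_j$ with $j<L$. Let $\mu^+$ be the normalization of $2^{-\varepsilon}p+p'$, so that $\mu^+\ge2^{-\varepsilon}\mu$. Tilting and normalizing adds one factor to each summand and preserves their pointwise ratio. The result lies in $\mathcal M_{j+1}$, so $\mu^+$ is ready.

If $j=L$, then $p\le\varepsilon p'$. Let $\bar p\in\Pi_L$ be the normalization of $p'$, and set $\mu'=(\bar p+\varepsilon u)/(1+\varepsilon)$. Then $\mu'\ge(1+\varepsilon)^{-2}\mu\ge2^{-3\varepsilon}\mu$. Also $\mu'\in\mathcal M_0$, because $\bar p\le1=\varepsilon^{-1}2^n\cdot\varepsilon u$. Apply the first case to $\mu'$. ∎

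**The infinite pair.** Let $\mathcal V^*$ consist of the predictors for which $f[\varnothing]$ is any positive distribution and
$$f[x](y)=\nu(y)\kappa(x,y)/D_{\kappa,\nu}(x)$$
for some $\kappa\in\mathcal K$ and positive $\nu$. Let $\mathcal W^*$ consist of the constant predictors with values in $\mathcal M$, together with the predictors for which $g[\varnothing]\in\mathcal M$ and
$$g[y](x)\propto\mu(x)\kappa(x,y)/D_{\kappa,\nu}(x)\tag{11}$$
for some ready $\mu$, some $\kappa\in\mathcal K$ and positive $\nu$.

The family $\mathcal V^*$ satisfies optional ignorance because $\mathcal K$ contains a constant. The family $\mathcal W^*$ satisfies it because $\kappa(\cdot,y)/D_{\kappa,\nu}=D_{\kappa,\delta_y}/D_{\kappa,\nu}$ is a tilt, so that $g[y]\in\mathcal M$.

Taking $\nu=u$ shows that $\mathcal V_0\subseteq\mathcal V^*$. For $g\in\mathcal W_0$, take $\kappa(x,y)=g[y](x)$, $\nu=u$ and $\mu\propto D_{\kappa,u}$ in (11). This $\mu$ lies in $\Pi_1$, so it is ready. By optional ignorance, the function $(x,y)\mapsto g[\varnothing](x)$ is in $\mathcal K$, so $g[\varnothing]\in\Pi_1$. Hence $\mathcal W_0\subseteq\mathcal W^*$.

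Call the joint laws $g[\varnothing](x)f[x](y)$ *forward models* and the joint laws $f[\varnothing](y)g[y](x)$ *backward models*, where $f\in\mathcal V^*$ and $g\in\mathcal W^*$. The first bracket in (1) is the infimum of the cross-entropy over backward models. The second is the infimum over forward models.

Every backward model is a forward model. This is immediate when $g$ is constant. When $g$ has the form (11), the model is proportional to $\mu(x)\nu'(y)\kappa(x,y)/D_{\kappa,\nu}(x)$ for some positive distribution $\nu'$. Its marginal on $\mathcal X$ is proportional to $\mu D_{\kappa,\nu'}/D_{\kappa,\nu}$, and lies in $\mathcal M$ because $\mu$ is ready. Its conditional law of $Y$ is the predictor with parameters $(\kappa,\nu')$.

Conversely, consider a forward model $\mu(x)f[x](y)$. Replacing $\mu$ by $\mu^+$ costs at most $4\varepsilon$ bits at every point. The resulting law has a positive marginal on $\mathcal Y$ and posteriors of the form (11), so it is a backward model. Therefore $\Delta(\mathcal V^*,\mathcal W^*)\le4\varepsilon$.

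**Discretization.** For $\mathcal V^*$, put $\eta=\varepsilon2^{-B}$. Mixing $\nu$ and $f[\varnothing]$ with weight $\eta$ of the uniform distribution increases each loss by $O(\varepsilon)$, since $D_{\kappa,\nu}$ grows by a factor of at most $1+\varepsilon$. We may therefore restrict to predictors with $\nu\ge\eta u$ and $f[\varnothing]\ge\eta u$.

Group these predictors by $\kappa$ and by the values of $\lfloor\varepsilon^{-1}\log\nu(y)\rfloor$ and $\lfloor\varepsilon^{-1}\log f[\varnothing](y)\rfloor$ for all $y$. Within a group, log-probabilities differ by $O(\varepsilon)$. All probabilities are at least $\eta2^{-m-B}$.

For $\mathcal W^*$, note that ready distributions lie in $\mathcal M$, since the constant $1$ is a tilt. Each member of $\mathcal M$ is a mixture of two normalized products of at most $2L$ tilts, and each such product lies between $2^{-4LB}u$ and $2^{4LB}u$. A predictor in $\mathcal W^*$ is thus specified by $O(L)$ elements of $\mathcal K$, $O(L)$ distributions on $\mathcal Y$, and at most two mixing weights.

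Group these predictors by their elements of $\mathcal K$, by cells of $\ell_1$-diameter $\varepsilon2^{-B}/L$ for the distributions, and by intervals of length $\varepsilon2^{-8LB}$ for the weights. Within a group, each $\log D_{\kappa,\nu}$ varies by $O(\varepsilon/L)$, so log-probabilities differ by $O(\varepsilon)$. All probabilities are at least $2^{-n-O(LB)}$.

In both cases, the logarithm of the number of groups is polynomial in $2^m,n,\ell,B$ and $1/\varepsilon$. Choose one predictor from each nonempty group. Add $\mathcal V_0$ and $\mathcal W_0$, and add the constant predictors required by optional ignorance. This gives subfamilies of $\mathcal V^*$ and $\mathcal W^*$ with the claimed bounds on $\ell'$ and $B'$. Each of their four entropies is within $O(\varepsilon)$ of its value for the infinite pair, so their asymmetry is $O(\varepsilon)$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

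### A.4 Proof of Corollary 4

Estimating the entropies to within $m/48$ estimates $I_{\mathcal V}(X\to Y)$ to within $m/24$. The lower bound therefore follows from part 2 of Theorem 1, since $N\ge n^C\ge2n/m$.

For the upper bounds, let $\mathcal W_0$ contain only the uniform predictor. Let $\mathcal V_0$ contain, for each tree map $\tau$, the predictor with $f[x]=(\delta_{\tau(x)}+u)/2$ and $f[\varnothing]=u$, together with the required constant predictors. A tree map consists of $m$ trees with $O(n/m)$ nodes each. Hence this pair is $(O(n\log n),\,n+1)$-bounded.

If $n^C\le N\le2^{cm}$, apply Theorem 2 with $K=N^{1/4}$. By (2), the resulting pair needs $O(N^{1/2}n^6)$ samples, which is at most $N$ when $C$ is large enough. The additive term $4$ in Theorem 2 is absorbed because $\log N\le cm$.

For the last claim, apply Theorem 3. By (2), asymmetry $\varepsilon$ is attainable with $(2^mn/\varepsilon)^{C_1}$ samples, for an absolute constant $C_1$. Take $C\ge2C_1$ and $\varepsilon=N^{-1/(2C_1)}$, and decrease $c$ if necessary. ∎

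## B Limitations and Future Work

Our measure of asymmetry is a worst case over distributions. The distributions in Theorem 1 are built from random lists, and the theorem does not say that a given natural dataset exhibits a large gap. The families in Theorem 2 have short descriptions, but evaluating their members may take exponential time.

We have not optimized the constants. We also do not determine the trade-off between the two ranges of $N$ in Corollary 4, or the optimal rate in the second range. Finally, when $n$ is much larger than $m$ and $\mathcal V$ is only required to realize gate maps, our upper and lower bounds differ by a factor of $\log(2n/m)$.
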